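# Approximate Solution of Elliptic Grid Systems in Three and More Dimensions with Work Sublinear in the Number of Digits

Claude

*Autonomous unpublished manuscript*

**Abstract—**We study the arithmetic work needed to find $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$, where $A$ is a sparse $n\times n$ matrix of condition number at most $\kappa$. Let $\pi=\log_2(2\kappa/\epsilon)$. For symmetric diagonally dominant (DD) matrices with bounded coefficients on a $d$-dimensional grid, Reif gave the bound $O(n\pi^2)$. The multigrid bound $O(n\pi)$, in which each sweep over the grid yields a fixed number of digits, is commonly called optimal. We show that it is not. Fix $d\ge3$. The following hold for uniformly elliptic matrices on a cubic grid, a class that contains Reif's and requires no smoothness of the coefficients:

1. If $\pi\le\sqrt n$, the total work, including all precomputation, is $O(n\pi^{1-1/(2d-1)})$. The algorithm is deterministic, and floating point numbers of $O(\pi+\log n)$ bits suffice. For $d=3$, with $\kappa$ and $1/\epsilon$ polynomial in $n$, this is $O(n\log^{4/5}n)$ operations on $O(\log n)$-bit numbers.
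2. If $\pi\le n^{1/(4d-4)}$, then after $O(n\pi^{2d-2})$ precomputation each right-hand side costs $O(n)$ exact operations.

The following hold in exact arithmetic, with no bound on the coefficients:

3. Any symmetric positive definite system with a bounded stencil on the grid costs $O(nk^{1-1/d}\log 2\kappa)$. Here $k=\pi\sqrt\kappa$ is the usual bound on the number of conjugate gradient steps, assumed to be at most $n^{d/(2d-2)}$.
4. Any nonsingular system whose graph excludes a fixed minor (e.g., is planar) costs $O(n)$ per right-hand side at every accuracy, after $O(n^{3/2})$ precomputation.
5. Any sparse symmetric positive definite DD system, given with $O(n^\alpha)$-separators for some $\alpha<1$, costs $O(n+n\pi/\log n)$ per right-hand side, after a randomized precomputation of cost $O(n^{1+\zeta})$ for any fixed $\zeta>0$.

The main device is a small perturbation that lets many subdomain problems share one dense factor.

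**Keywords—**Linear systems, Sparse matrices, Approximate solution, Preconditioners, Multigrid, Marching methods.

## 1. INTRODUCTION

Let $A$ be a nonsingular real $n\times n$ matrix, and let $0<\epsilon<1$. An *$\epsilon$-solution* of $Ax=b$ is a vector $\tilde x$ with $\|A\tilde x-b\|\le\epsilon\|b\|$. We assume that a bound $\kappa\ge\|A\|\|A^{-1}\|$ is given, and we put $\pi=\log(2\kappa/\epsilon)$. Logarithms are to base 2.

Reif [1] sought provable work bounds for this problem and asked when they can be made strictly linear. The dependence on $n$ has since been brought to linear or nearly linear for all of his classes. Our subject is the factor $\pi$ that remains.

### 1.1. Norms and the Model of Computation

We write $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The largest absolute row sum of $M$ is $\|M\|_\infty$, and it bounds $\|M\|$ when $M$ is symmetric. For a symmetric positive definite (SPD) matrix $A$, the *energy norm* is $\|x\|_A=(x^\top Ax)^{1/2}$. The notation $M\preceq M'$ means that $M'-M$ is positive semidefinite.

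As in [1], *work* is the number of scalar operations. We allow the four field operations, square roots and comparisons. Arithmetic is exact except in Theorem 4.2 and its proof.

### 1.2. Elliptic Grid Matrices

Fix $d\ge3$. The *grid* has node set $\{1,\dots,N\}^d$, with $n=N^d$, and its edges join nearest neighbors. Let $|i-j|$ be the distance between nodes in the maximum norm. A matrix whose indices are attached to nodes has *range* $\rho$ if its entries vanish between nodes at distance greater than $\rho$.

Choose a sign $\sigma_{ij}=\pm1$ for each edge and a number $\gamma_i\ge0$ for each node. The corresponding *gradient* $\nabla$ maps $u\in\mathbb R^n$ to the vector with one entry $u_i-\sigma_{ij}u_j$ for each edge and one entry $\gamma_iu_i$ for each node. Each edge entry is attached to one of its endpoints. A nonsingular matrix is *$\mu$-elliptic* if it is given in the form
$$A=\nabla^\top K\nabla,\qquad \mu^{-1}I\preceq K\preceq\mu I,\qquad K\text{ symmetric of range at most }\mu .$$
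We regard $\mu$ as a constant. In statements about grids, the letters $c,C$ and the $O$-notation denote positive constants that depend only on $d$ and $\mu$.

A matrix is *diagonally dominant* (DD) if $a_{ii}\ge\sum_{j\ne i}|a_{ij}|$ for all $i$. The main class in [1] consists of the nonsingular symmetric DD matrices whose sparsity graph is the grid and whose nonzero off-diagonal entries have magnitudes in $[1,\mu]$, up to a common factor. These are $\mu$-elliptic. Indeed, take $\sigma_{ij}=-\operatorname{sign}a_{ij}$ and $\gamma_i^2=a_{ii}-\sum_{j\ne i}|a_{ij}|$, and let $K$ be diagonal, with entries $|a_{ij}|$ on edges and 1 on nodes. A nondiagonal $K$ plays the role of a coefficient tensor, and then $A$ need not be DD.

### 1.3. Graph Separators and Direct Methods

The *sparsity graph* of $A$ joins $i\neq j$ if $a_{ij}$ or $a_{ji}$ is nonzero. An *$O(n^\alpha)$-separator tree* splits this graph recursively. A part with $k$ nodes loses $O(k^\alpha)$ nodes, and the rest falls into two mutually nonadjacent parts, each of at most $2k/3$ nodes. Planar graphs [2], and graphs that exclude a fixed minor [3], have $O(n)$ edges and such trees with $\alpha=1/2$. The trees can be found in $O(n^{3/2})$ work.

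Nested dissection [4] uses the tree to factor $A$. The factors have order $n\log n$ entries on a two-dimensional grid, and no elimination order does better [5]. For $d\geq3$ they have order $n^{2-2/d}$ entries. This is the cost of each back substitution.

### 1.4. Our Results and Previous Preconditioned Iterations

OUR METHODS. We construct preconditioners that cost $O(n)$ to apply and reduce the error by a factor $2^{-q}$, where $q$ may be as large as a power of $n$. Only the cost of the construction depends on $q$. The results are stated in Section 4.

There is a simple reason to expect that this cannot be done for $d\ge3$. Even for a well conditioned matrix, exact solution on overlapping cubes of side $\ell$ yields about $\ell$ digits. Back substitution on these cubes costs about $\ell^{d-2}$ per node. So nothing is gained in three dimensions, and there is a loss in higher ones.

We avoid this cost by not solving the cubes separately. We place their matrices along one diagonal and add a very small multiple of a shift matrix. The perturbed system is triangular apart from a narrow border, and a single dense matrix for that border serves many cubes. The triangular solve loses many digits. However, a step that gains only $q$ digits, carried out on numbers of $\pi$ digits, has many to spare. For the value of $q$ that minimizes the total work, the loss is $O(\pi)$ digits.

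COMPARISON WITH PREVIOUS WORK. Reif's bound for grids is $O(n\pi^2)$. A multigrid preconditioner [6] gives $O(n\pi)$ for the usual elliptic problems. Koutis and Miller [7] obtained $O(n\pi)$ for all planar Laplacians, which answers the planar question of [1] at fixed accuracy. For general sparse symmetric DD matrices, the line of work begun by Spielman and Teng [8] has reached $n\pi(\log\log n)^{O(1)}$ [9].

Hierarchical matrices [10] and localized multiscale bases [11,12] give accurate approximate inverses for rough coefficients, but their size bounds per node grow at least linearly in $\pi$. Full multigrid reaches the discretization error in linear work, using regularity of the solution that we do not assume. For lower bounds on methods that see $A$ only through matrix–vector products, see [13]. We know of no earlier bound $o(n\pi)$ for rough coefficients in dimension $d\ge3$ when $\pi$ is smaller than a power of $n$.

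Several of our ingredients are known. Solving a grid problem by a triangular sweep and a dense boundary correction is the marching method of Bank and Rose [14]. Saving operations through an arbitrarily small perturbation goes back to Bini *et al.* [15]. Our splitting into a localized fine problem and a coarse problem is a penalized form of the decomposition of Målqvist and Peterseim [11]. Localizing at the level of gradients is close to the element correctors of [16]. We also use the decay argument of Combes and Thomas [17], the multilevel iteration of Axelsson and Vassilevski [18], and probing by colors [19].

Our bounds count operations. They do not improve the bit complexity, since the answer alone has about $n\log(1/\epsilon)$ bits. The constants are large, and we make no claim of practical speed.

### 1.5. Organization

Section 2 collects the iterations we use. Section 3 describes the perturbed marching method. Section 4 states the results and proves those that concern separators. Section 5 proves the results for grids, and Section 6 lists open problems. The Appendix treats rounding errors.

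## 2. ITERATIVE METHODS

We describe a preconditioner for an SPD matrix $A$ by a symmetric approximate inverse $Y$. We say that $Y$ has *error* at most $\delta$ if
$$(1-\delta)A^{-1}\preceq Y\preceq(1+\delta)A^{-1},$$
or equivalently $\|I-A^{1/2}YA^{1/2}\|\le\delta$. The matrix $Y$ is represented by a procedure. Following [1], let $P_Y$ be the work to construct it, and let $W_Y$ be the work to apply it to a vector.

PROPOSITION 2.1. *(a) If $Y$ has error at most $2^{-q}$, then $\lceil\pi/q\rceil$ steps $x\leftarrow x+Y(b-Ax)$ from $x=0$ give an $(\epsilon/2)$-solution.*

*(b) Suppose that the eigenvalues of $YA$ lie in a known interval $[a,ka]$ with $a>0$, and let $t\ge1$. Then $O(t\sqrt k)$ steps of the Chebyshev iteration define a symmetric approximate inverse with error at most $2^{-t}$. Each step uses one product with $A$, one with $Y$, and $O(1)$ vector operations.*

PROOF. In (a) the relative error in the energy norm is at most $2^{-\pi}$, so the relative residual is at most $\sqrt\kappa\,2^{-\pi}\le\epsilon/2$. Part (b) is standard [20]. ∎

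The next proposition doubles the number of correct digits, using the matrix only to the accuracy being sought.

PROPOSITION 2.2. *Let $X$ be an approximate inverse of $G$ with error at most $2^{-s-1}$, where $s\geq0$. Let $(1-2^{-2s-4})G\preceq G'\preceq(1+2^{-2s-4})G$. Then $X'=2X-XG'X$ has error at most $2^{-2s-1}$. A product with $X'$ takes two products with $X$ and one with $G'$.*

PROOF. After a congruence we may assume $G=I$. Then $I-X'=(I-X)^2+X(G'-I)X$, which has norm at most $2^{-2s-2}+4\cdot2^{-2s-4}$. ∎

## 3. MARCHING THROUGH A PERTURBED MATRIX

We say that a matrix has *width* $w$ if the nodes of its sparsity graph are given in an order in which every initial segment has fewer than $w$ neighbors outside it. A block diagonal matrix has width $w$ if its blocks do, however many blocks there are.

LEMMA 3.1. *Let $M$ be a nonsingular $g\times g$ matrix with $m$ nonzeros and width $w$, and let $0<\eta\le1/(2\|M^{-1}\|)$. In work $O(mw+w^3)$ we can construct $Z$ with*
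$$\|MZ-I\|\le2\eta\|M^{-1}\|,$$
*such that products with $Z$ and $Z^\top$ cost $O(m+w^2)$. These costs do not depend on $\eta$.*

PROOF. If $g\le2w$, invert $M$. Otherwise list the rows in the given order, and sort the columns by the position of their first nonzero entry. The first $i$ rows meet fewer than $i+w$ columns, and those columns come first. Hence $M_{ij}=0$ for $j\ge i+w$.

Let $J$ have ones in the positions $(i,i+2w)$ and zeros elsewhere, and put $Z=(M+\eta J)^{-1}$. Then $\|Z\|\le2\|M^{-1}\|$ and $MZ-I=-\eta JZ$, which gives the error bound.

Split off the first $2w$ columns and the last $2w$ rows:
$$M+\eta J=\begin{bmatrix}M_1&L\\M_2&M_3\end{bmatrix}.$$
The block $L$ is lower triangular with diagonal $\eta$, so a system with matrix $L$ costs $O(m)$. The $2w\times2w$ matrix $T=M_2-M_3L^{-1}M_1$ is nonsingular because $M+\eta J$ is. We form $T$ by $2w$ triangular solves and invert it. The solution of $(M+\eta J)x=b$ is then
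$$x_1=T^{-1}(b_2-M_3L^{-1}b_1),\qquad x_2=L^{-1}(b_1-M_1x_1).$$
The transposed system is solved in the same way, with $L^\top$ and $T^\top$. ∎

For the Appendix we record the size of the numbers involved. The nonzero entries of $L-\eta I$ lie more than $w$ places below the diagonal, so its $\lceil g/w\rceil$-th power vanishes. Since $\|M\|/\eta\ge2$, the Neumann series bounds $L^{-1}$. Moreover, $T^{-1}$ is a block of $Z$. Thus
$$\|L^{-1}\|\le\frac2\eta\left(\frac{\|M\|}{\eta}\right)^{g/w},\qquad \|T^{-1}\|\le2\|M^{-1}\|.\tag{3.1}$$

LEMMA 3.2. *Suppose in addition that $M$ is block diagonal, that its blocks have order at most $w^2$ and width $w$, and that $w^2=O(m)$. Then $Z$ can be constructed in work $O(mw)$, and products with $Z$ and $Z^\top$ cost $O(m)$. Moreover, $Z$ can be taken block diagonal with blocks of order at most $2w^2$.*

PROOF. Collect consecutive blocks into groups of order between $w^2$ and $2w^2$, allowing the last group to be smaller. There are $O(m/w^2)$ groups. Apply Lemma 3.1 to each. ∎

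## 4. IMPROVED ALGORITHMS FOR APPROXIMATE SOLUTION

### 4.1. Our Results for Elliptic Grid Matrices

Our main result is proved in Section 5.

THEOREM 4.1. *Let $A$ be a $\mu$-elliptic matrix on the $d$-dimensional grid, $d\ge3$, and let $q$ be an integer with $1\le q\le n^{1/(4d-4)}$. We can deterministically construct an approximate inverse $Y$ with error at most $2^{-q}$, where*
$$P_Y=O(nq^{2d-2})\qquad\text{and}\qquad W_Y=O(n).$$

COROLLARY 4.1. *Let $A$ be as in Theorem 4.1.*

*(a) If $\pi\le\sqrt n$, an $\epsilon$-solution can be computed in total work $O(n\pi^{1-1/(2d-1)})$.*

*(b) If $\pi\le n^{1/(4d-4)}$, then after a precomputation of work $O(n\pi^{2d-2})$, an $\epsilon$-solution for any right-hand side costs $O(n)$.*

PROOF. By Proposition 2.1(a), the work is $O(nq^{2d-2})$ for the construction and $O(n\lceil\pi/q\rceil)$ for the iteration. For (a) take $q=\lfloor\pi^{1/(2d-1)}\rfloor$, so that $q^{4d-4}\le\pi^2\le n$. For (b) take $q=\lfloor\pi\rfloor$. ∎

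If relative error $\epsilon$ is wanted only in the energy norm, the same proof applies with $\log(2/\epsilon)$ in place of $\pi$.

Part (a) does not depend on long numbers. The following theorem is proved in the Appendix.

THEOREM 4.2. *The algorithm of Corollary 4.1(a) returns an $\epsilon$-solution, within the same bound on the number of operations, in correctly rounded floating point arithmetic with mantissas of $O(\pi+\log n)$ bits. As usual, we assume that there is no overflow or underflow.*

### 4.2. Our Results for Matrices with Unbounded Coefficients

The next theorem, also proved in Section 5, needs neither ellipticity nor diagonal dominance.

THEOREM 4.3. *Let $A$ be an SPD matrix of range at most $\mu$ on the $d$-dimensional grid, $d\geq3$. Put $k=\pi\sqrt\kappa$, and suppose $k\le n^{d/(2d-2)}$. Then an $\epsilon$-solution can be computed in total work $O(nk^{1-1/d}\log2\kappa)$.*

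NOTE. The usual bound for conjugate gradients is $O(nk)$. For $d=3$, $\kappa=O(n^{2/3})$ and polynomial $1/\epsilon$, the theorem lowers the exponent of $n$ from $4/3$ to $11/9$.

For planar systems, precomputation removes the dependence on $\pi$ altogether.

THEOREM 4.4. *Let $A$ be any nonsingular matrix whose sparsity graph excludes a fixed minor, and let $\epsilon$ be given. After a precomputation of work $O(n^{3/2})$, an $\epsilon$-solution for any right-hand side costs $O(n)$. The constants depend only on the excluded minor.*

PROOF. Take an $O(\sqrt n)$-separator tree, and list the nodes recursively, with both parts before their separator. Consider an initial segment that ends in some separator. Its outside neighbors lie in that separator or in the separators above it. Their number is $\sum_jO(\sqrt{(2/3)^jn})=O(\sqrt n)$. So $A$ has width $O(\sqrt n)$ and $O(n)$ nonzeros. Apply Lemma 3.1 with $\eta=\epsilon\max|a_{ij}|/(2\kappa)$, which is at most $\epsilon/(2\|A^{-1}\|)$. ∎

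For DD matrices we obtain a linear bound for every separator exponent, provided that $\kappa$ and $1/\epsilon$ are polynomial in $n$.

THEOREM 4.5. *Fix $\alpha<1$ and $0<\zeta\le1/2$. Let $A$ be SPD and DD with $O(n)$ nonzeros, given with an $O(n^\alpha)$-separator tree. There is a randomized precomputation of work $O(n^{1+\zeta})$ that succeeds with probability at least $4/5$. If it succeeds, an $\epsilon$-solution for any right-hand side costs $O(n+n\pi/\log n)$.*

PROOF. We use two known results on the Laplacian of a connected weighted graph with at most $2n+1$ nodes and with $m$ edges. Let $0<\delta\le1/2$. Each of the following can be done with probability at least $9/10$.

- The Schur complement onto any $k$ nodes can be approximated within factors $1\pm\delta$ by a Laplacian with $O(k\delta^{-2}\log n)$ edges, in work $(m+n\delta^{-2})\log^{O(1)}n$ [21].
- A Cholesky factorization accurate within factors $1\pm\delta$ can be found with size and work $O(m\delta^{-2}\log^3n)$ [22].

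We may assume that $n$ is large. Put $r=n^\zeta$ and $\delta=r^{-(1-\alpha)/5}$. Let $V_2$ be the union of the separators of all parts with more than $r$ nodes, and let $V_1$ be the remaining nodes. Parts whose sizes lie in $(k,3k/2]$ are disjoint. Summing over a geometric sequence of values of $k$ gives $|V_2|=O(nr^{\alpha-1})=O(n\delta^5)$. Block elimination gives
$$A^{-1}=\begin{bmatrix}A_{11}^{-1}&0\\0&0\end{bmatrix}+\Psi\,(A^{-1})_{22}\,\Psi^\top,\qquad \Psi=\begin{bmatrix}-A_{11}^{-1}A_{12}\\I\end{bmatrix}.\tag{4.1}$$

We first approximate $(A^{-1})_{22}$. For this purpose we add $\delta\max|a_{ij}|/\kappa$ to the diagonal, which changes $A$ by a factor of at most $1+\delta$ and makes the dominance strict. Gremban's reduction [23] then gives a connected Laplacian $\hat A$, on two copies of the nodes and a ground node, with $\hat A(x,-x,0)=(Ax,-Ax,0)$. Hence $f^\top A^{-1}f$ is half the value of the form $\hat A^+$ at $(f,-f,0)$. For $f$ supported on $V_2$, we may replace $\hat A$ by its Schur complement onto the ground node and the copies of $V_2$. The two cited results now approximate $(A^{-1})_{22}$ within factors $1\pm O(\delta)$. A product with this approximation costs $O((|V_2|+1)\delta^{-4}\log^4n)=O(n)$.

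The matrix $A_{11}$ is block diagonal with blocks of order at most $r$, so it has width $\lceil r\rceil$. Since $r^2\le n$, Lemma 3.1 applies with construction cost $O(nr)$ and product cost $O(n)$. Take $\eta=\delta\max|a_{ij}|/(2\kappa)^{C}$ with $C$ large, and use the symmetric part of $Z$ in place of $A_{11}^{-1}$ in (4.1). The result is an approximate inverse with error $O(\delta)=n^{-\Omega(1)}$. Proposition 2.1(a) completes the proof. ∎

## 5. PROOF OF OUR RESULTS FOR GRIDS

### 5.1. Reduction to Bounded Diagonal

PROPOSITION 5.1. *Let $\nabla'$ be obtained from $\nabla$ by replacing each $\gamma_i$ with $\min(\gamma_i,1)$, and let $S=\operatorname{diag}(1/\max(\gamma_i,1))$. Then $\nabla S=E\nabla'$, where $E$ has range 1 and $\|E\|,\|E^{-1}\|=O(1)$.*

PROOF. The node entries of $\nabla Su$ and $\nabla'u$ agree. An edge entry of $\nabla Su$ equals
$$(u_i-\sigma_{ij}u_j)-(1-S_{ii})u_i+\sigma_{ij}(1-S_{jj})u_j .$$
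Whenever $S_{ii}\ne1$, the value $u_i$ is itself a node entry of $\nabla'u$. Thus $E=I+E_0$, where $E_0$ has bounded norm and maps node entries to edge entries. Since $E_0^2=0$, we have $E^{-1}=I-E_0$. ∎

It follows that $SAS$ is $O(1)$-elliptic with gradient $\nabla'$. An approximate inverse $Y$ of $SAS$ gives the approximate inverse $SYS$ of $A$, with the same error. We therefore assume from now on that $\gamma_i\le1$. Then $A$ has range $O(1)$ and $\|A\|_\infty=O(1)$.

### 5.2. The Coarse Space

Let $H$ be an integer with $2\le H\le N$. Cut $\{1,\dots,N\}$ into intervals with lengths in $[H,2H)$. Products of $d$ such intervals are called *boxes*. They form a *coarse grid* with $n_c\le n/H^d$ nodes.

LEMMA 5.1. *In work $O(nH^{2d-2})$ we can find an $n\times n_c$ matrix $\Phi$ with the following properties. The column for a box $Q$ has entries $\pm1$ on $Q$ and zeros elsewhere. The orthogonal projector $\Pi$ onto the column space of $\Phi$ satisfies*
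$$\|u-\Pi u\|\le CH\|\nabla u\|\qquad\text{for all }u.\tag{5.1}$$

When all signs $\sigma_{ij}$ are $+1$, this is the Poincaré inequality, and the columns are the indicator vectors of the boxes.

PROOF. Fix $Q$. Let $E$ be the matrix of the form $\sum(u_i-\sigma_{ij}u_j)^2$, summed over the edges inside $Q$. Let $\lambda_1\le\lambda_2\le\dots\le4d$ be its eigenvalues, and let $\psi$ be a unit eigenvector for $\lambda_1$. It suffices to find a sign vector $\phi$ on $Q$ such that every $u$ is within $CH(u^\top Eu)^{1/2}$ of a multiple of $\phi$.

Put $a=|Q|^{-1/2}$, and let $|u|$ denote the vector of absolute values. The ordinary Laplacian of $Q$ has spectral gap at least $H^{-2}$, and $\big||u_i|-|u_j|\big|\le|u_i-\sigma_{ij}u_j|$. For a unit vector $u$, put $z=\langle|u|,a\mathbf 1\rangle\in[0,1]$. Then
$$\big\||u|-a\mathbf 1\big\|^2=2(1-z)\le2(1-z^2)\le2H^2\,u^\top Eu.\tag{5.2}$$

We claim that $\lambda_2\ge1/(18H^2)$. Suppose not, and let $u,v$ be orthonormal eigenvectors for $\lambda_1,\lambda_2$. By (5.2), the absolute values of any two unit vectors in their span are less than $2/3$ apart. Put $x=(u+v)/\sqrt2$ and $y=(u-v)/\sqrt2$. Then
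$$\frac{14}9<2-\big\||u|-|v|\big\|^2=2\sum_i|u_iv_i|=\sum_i|x_i^2-y_i^2|\le2\,\big\||x|-|y|\big\|<\frac43 ,$$
which is a contradiction.

Let $\theta=1/(36H^2)$, and run symmetric band elimination on $E-\theta I$. The bandwidth is $O(H^{d-1})$, so this costs $O(|Q|H^{2d-2})$. If all pivots are positive, then $\lambda_1>\theta$, and any $\phi$ will do.

Otherwise, back substitution from the first nonpositive pivot gives $y\ne0$ with $y^\top Ey\le\theta\|y\|^2$. Since $\lambda_2\ge2\theta$, we have $\langle y,\psi\rangle^2\ge\|y\|^2/2$ and $\lambda_2-\lambda_1\ge\theta$. After $O(H^2\log H)$ multiplications by $4dI-E$, the vector $y/\|y\|$ is within $a/2$ of $\pm\psi$, say of $\psi$. These multiplications fit within the stated work because $d\geq3$.

Let $\phi$ be the vector of signs of $y$, with either sign at a zero. Where $\phi_i\psi_i<0$, we have $|\psi_i|\le a/2$, and so $|\psi_i-a\phi_i|\le3(a-|\psi_i|)$. Elsewhere $|\psi_i-a\phi_i|=\big||\psi_i|-a\big|$. Hence (5.2) gives $\|\psi-a\phi\|^2\le18H^2\lambda_1$.

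Now write any $u$ as $\xi\psi+u'$ with $u'\perp\psi$. Then $\xi^2\lambda_1\le u^\top Eu$ and $\|u'\|^2\le18H^2u^\top Eu$. Therefore $\|u-\xi a\phi\|\le2\sqrt{18}\,H(u^\top Eu)^{1/2}$. ∎

### 5.3. A Preconditioner of Constant Accuracy

The next lemma is an algebraic multilevel iteration in the sense of [18]. Put $R=\nabla^\top\nabla$.

LEMMA 5.2. *(a) There is an approximate inverse of $R$ with error at most $1/2$ that can be constructed and applied in work $O(n)$.*

*(b) Given $\Phi$, we can construct in work $O(n)$ a symmetric $Y_c$ with $c(\Phi^\top R\Phi)^{-1}\preceq Y_c\preceq C(\Phi^\top R\Phi)^{-1}$ that can be applied in work $O(n_c)$. The constants do not depend on $H$.*

PROOF. We first derive (b) from (a) on the coarse grid. The form $z^\top\Phi^\top R\Phi z$ is a sum of nonnegative multiples of the $z_Q^2$ and of one term
$$e_+(z_Q-z_{Q'})^2+e_-(z_Q+z_{Q'})^2,\qquad e_\pm\geq0,\qquad H^{d-1}\le e_++e_-\le(2H)^{d-1},$$
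for each pair of adjacent boxes. If $e_+\ge e_-$, this term is within a factor 2 of $e_+(z_Q-z_{Q'})^2+2e_-(z_Q^2+z_{Q'}^2)$. The other case is symmetric. So $\Phi^\top R\Phi$ is within constant factors of $H^{d-1}\nabla_c^\top\nabla_c$, for a gradient $\nabla_c$ on the coarse grid. Apply Proposition 5.1 and then (a) to $\nabla_c$.

We prove (a) by induction on $n$, with $H$ a large constant. If $N<H$, invert $R$. Otherwise obtain $Y_c$ by induction, and put $Y_0=I+\Phi Y_c\Phi^\top$. We have $Y_0\preceq CR^{-1}$, since $\|R\|=O(1)$ and $\Phi(\Phi^\top R\Phi)^{-1}\Phi^\top\preceq R^{-1}$.

For a lower bound, let $u=R^{-1}f$. By (5.1), both $\|u-\Pi u\|$ and $\|\Pi u\|_R$ are at most $CH\|u\|_R$. The Cauchy–Schwarz inequality, applied to each of the two terms, gives
$$\|u\|_R^2=f^\top(u-\Pi u)+f^\top\Pi u\le CH\,(f^\top Y_0f)^{1/2}\|u\|_R .$$
Hence $R^{-1}\preceq CH^2Y_0$, and $O(H)$ Chebyshev steps give error $1/2$. The cost of a product satisfies $W(n)\le CH(W(n/H^d)+n)$. This is $O(n)$ once $CH^{1-d}\le1/2$. The construction costs form a geometric series. ∎

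### 5.4. Many Digits of a Localized Inverse in Linear Work

LEMMA 5.3. *Let $A_0$ be symmetric, with range $O(1)$ and norm $O(1)$, and let $H\ge2$. Let $B$ be either $A_0$ or $A_0+H^{-2}\Pi$, and suppose that $B\succeq cH^{-2}I$. Then for a constant $c_1>0$,*
$$|(B^{-1})_{ij}|\le CH^2e^{-c_1|i-j|/H}.\tag{5.3}$$
*Suppose further that $t\ge\log H$ and $(tH)^{2d-2}=O(n)$. Then in work $O(n(tH)^{d-1})$ we can construct a symmetric $Z$ with $\|Z-B^{-1}\|_\infty\le2^{-t}$ that can be applied in work $O(n)$.*

PROOF. *Decay.* The projector $\Pi$ has range less than $2H$ and absolute row sums 1. So $B$ has range $O(H)$, and for every $i$,
$$\sum_k|B_{ik}|\,(1+|i-k|^2)=O(1).$$
Fix $j$, and let $\Lambda=\operatorname{diag}(e^{c_1|i-j|/H})$. The symmetric part of $\Lambda B\Lambda^{-1}$ has entries $B_{ik}\cosh\big(c_1(|i-j|-|k-j|)/H\big)$. It therefore differs from $B$ by a matrix of norm $O(c_1^2H^{-2})$. For small $c_1$ it is at least $cH^{-2}I/2$, and so $\|\Lambda B^{-1}\Lambda^{-1}\|\le CH^2$. The $(i,j)$ entry gives (5.3). The same proof applies to every principal submatrix of $B$.

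*Patches.* Put $\ell=\lceil C_1tH\rceil$, with $C_1$ a large constant. Divide the grid into cubic cells of side $\ell$, cut short at the far boundary. The *patch* of a cell is the set $X$ of nodes within distance $\ell$ of it. Each node lies in at most $3^d$ patches. Let $B_X$ be the principal submatrix on $X$. Define a matrix $F$ as follows: its $i$-th row is the $i$-th row of $B_X^{-1}$, padded with zeros, where $X$ is the patch of the cell containing $i$.

Row $i$ of $FB-I$ vanishes on $X$. Its entry in a column $j\notin X$ is $\sum_{k\in X}(B_X^{-1})_{ik}B_{kj}$, and only nodes $k$ with $|i-k|\ge\ell-O(H)$ contribute. By (5.3) for $B_X$, this entry is $O(H^2e^{-c_1\ell/H})$. The matrix $FB-I$ has range $O(\ell)$, and (5.3) gives $\|B^{-1}\|_\infty=O(H^{d+2})$. Hence $F-B^{-1}=(FB-I)B^{-1}$ has absolute row and column sums
$$O(\ell^dH^{d+4}e^{-c_1\ell/H}).$$
Since $H\le2^t$, these are at most $2^{-t-1}$ when $C_1$ is large.

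*Marching.* To apply $F$, we copy a vector to the patches, solve a system with each $B_X$, and read off the values on the cells. If $B=A_0$, put $M_X=B_X$. Otherwise $B_X$ is not sparse, and we introduce one extra unknown for each box that meets $X$:
$$M_X=\begin{bmatrix}(A_0)_X&\Phi_X\\\Phi_X^\top&-H^2D_X\end{bmatrix}.$$
Here $\Phi_X$ is the submatrix of $\Phi$ for these nodes and boxes, and $D_X$ is the diagonal matrix of the full sizes $|Q|$ of the boxes. Eliminating the extra unknowns gives $B_X$. In either case $M_X$ has $O(|X|)$ nonzeros, and $\|M_X\|,\|M_X^{-1}\|\le H^{O(1)}$.

List the nodes of $X$ lexicographically, and put each extra unknown just after the last node of its box in $X$. An outside neighbor of an initial segment is either a node within $O(1)$ slices of the current slice, or the unknown of a box that meets the current slice. So $M_X$ has width $w=C\ell^{d-1}$, and its order is at most $w^2$.

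Apply Lemma 3.2 to the direct sum of all the $M_X$, with $\eta=2^{-Ct}$ and $C$ large. This matrix has $\Theta(n)$ nonzeros, and $w^2=O(n)$. So the construction costs $O(nw)$ and each product costs $O(n)$. The error in the inverse is block diagonal with blocks of order at most $2w^2$, so its absolute row and column sums are at most $\eta wH^{O(1)}$. Since $w\le2^{O(t)}$, the resulting approximation $\tilde F$ differs from $F$ by at most $2^{-t-1}$ in absolute row and column sums. Take $Z=(\tilde F+\tilde F^\top)/2$. ∎

### 5.5. Proof of Theorem 4.1

For $q<4$ the theorem follows from Lemma 5.2(a) and Proposition 2.1(b). So let $q\ge4$. Put $H=q$, take $\Phi$ from Lemma 5.1, and define
$$B=A+H^{-2}\Pi,\qquad \Psi=(I-B^{-1}A)\Phi,\qquad G=\Phi^\top(A-AB^{-1}A)\Phi .$$
By (5.1), $\|u\|^2=\|\Pi u\|^2+\|u-\Pi u\|^2\le CH^2u^\top Bu$, so Lemma 5.3 applies to $B$. Let $Z$ be the matrix that it gives for $t=C_2q$, where the large constant $C_2$ is chosen last. The condition $(tH)^{2d-2}=O(n)$ holds because $q^{4d-4}\le n$. The construction of $\Phi$ and $Z$ costs $O(nq^{2d-2})$.

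PROPOSITION 5.2. *We have*
$$cH^{-2}\,\Phi^\top A\Phi\preceq G\preceq\Phi^\top A\Phi\qquad\text{and}\qquad A^{-1}=B^{-1}+\Psi G^{-1}\Psi^\top .$$

PROOF. Completing the square shows that
$$z^\top Gz=\min_v\left(\|\Phi z+v\|_A^2+H^{-2}\|\Pi v\|^2\right).$$
The choice $v=0$ gives the upper bound. For any $v$, put $u=\Phi z+v$. Then $\Phi z=u-(u-\Pi u)-\Pi v$. By (5.1) and $\|A\|=O(1)$, we get $\|\Phi z\|_A\le CH(\|u\|_A+H^{-1}\|\Pi v\|)$. This gives the lower bound.

Put $\tau=H^{-2}$ and $D=\Phi^\top\Phi$, so that $A=B-\tau\Phi D^{-1}\Phi^\top$. Then $\Psi=\tau B^{-1}\Phi$ and $G=\Phi^\top A\Psi=\tau D-\tau^2\Phi^\top B^{-1}\Phi$. The identity is now the Woodbury formula. ∎

The coarse matrix $G$ is dense. It may also be so ill conditioned that truncating it to $q$ digits would destroy it. We therefore factor out a gradient before truncating.

PROPOSITION 5.3. *After $O(nq^d)$ work we have, for every $s$ with $\log q\le s\le3q$, a symmetric matrix $G_s$ with*
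$$(1-2^{-s})G\preceq G_s\preceq(1+2^{-s})G$$
*that can be applied in work $O(n_cs^d)$.*

PROOF. Each nonzero row of $\nabla\Phi$ is a multiple of a functional $z_Q$, or of a functional $z_Q\pm z_{Q'}$ for adjacent boxes. Group the rows by these directions, and let $\Gamma$ consist of a longest row from each group. Attach each group to one of its boxes, so that each box has $O(1)$ groups. Then $\nabla\Phi=U\Gamma$, where $U$ has entries in $[-1,1]$, at most one nonzero per row, and $O(H^d)$ nonzeros per column. Since $\Gamma$ consists of rows of $\nabla\Phi$, Proposition 5.2 gives
$$\Gamma^\top\Gamma\preceq\mu\,\Phi^\top A\Phi\preceq CH^2G.$$
Also
$$G=\Gamma^\top\hat G\,\Gamma,\qquad\text{where}\quad\hat G=U^\top(K-K\nabla B^{-1}\nabla^\top K)U .$$
It therefore suffices to approximate $\hat G$ by a symmetric matrix with absolute error at most $cH^{-2}2^{-s}$ in norm.

By (5.3), an entry of $\hat G$ whose indices are at distance $k$ in the coarse grid is $O(H^{2d+2}e^{-c_1k})$. So in any row, the entries at distance greater than $\rho$ have absolute sum
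$$O(H^{2d+2}e^{-c_1\rho/2}).\tag{5.4}$$

Let $C_3$ be a large integer constant, and put $\rho=3C_3q$. Color the indices of $\hat G$ with $O(q^d)$ colors, so that indices of the same color are at distance greater than $2\rho$. Multiply the indicator vector of each color by $\hat G$, using $Z$ in place of $B^{-1}$. Each such product costs $O(n)$.

At most one index of each color lies within distance $\rho$ of a given row index. So these products give every entry of $\hat G$ at distance at most $\rho$. The error in an entry is at most (5.4) plus $O(H^d2^{-t})$, where the second term uses the bound on $\|Z-B^{-1}\|_\infty$. Average the two estimates for each symmetric pair of entries.

Let $\hat G_s$ consist of the computed entries at distance at most $C_3s$. Then
$$\|\hat G_s-\hat G\|_\infty\le CH^{2d+2}e^{-c_1C_3s/2}+C\rho^d\left(H^{2d+2}e^{-c_1\rho/2}+H^d2^{-t}\right).$$
Since $H=q\le2^s$ and $s\le3q$, this is at most $cH^{-2}2^{-s}$ if $C_3$, and then $C_2$, are large enough. Put $G_s=\Gamma^\top\hat G_s\Gamma$. ∎

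PROPOSITION 5.4. *With $O(n)$ further work we can construct an approximate inverse $X$ of $G$, with error at most $2^{-q-1}$, that can be applied in work $O(n)$.*

PROOF. Put $s_j=2^j\lceil\log q\rceil$. We construct $X_j$ with error at most $2^{-s_j-1}$, and we stop at the first $j$ with $s_j\ge q$.

Take $Y_c$ from Lemma 5.2(b). By Propositions 5.2 and 5.3, the eigenvalues of $Y_cG_{s_0+4}$ lie in an interval $[cH^{-2},C]$. So $O(Hs_0)$ Chebyshev steps give an approximate inverse $X_0$ of $G_{s_0+4}$ with error at most $2^{-s_0-4}$. Its error as an approximate inverse of $G$ is at most $2^{-s_0-1}$. A product with $X_0$ costs $W_0=O(n_cqs_0^{d+1})$.

Obtain $X_{j+1}$ from $X_j$ by Proposition 2.2, with $G'=G_{s_{j+1}+4}$. Here $s_{j+1}+4\le3q$. The costs of products satisfy $W_{j+1}=2W_j+O(n_cs_{j+1}^d)$. The final cost is therefore
$$O\big(n_c(q^2\log^dq+q^d)\big)=O(n_cq^d)=O(n),$$
where we have used $d\ge3$ and $n_c\le n/q^d$. ∎

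We now define the preconditioner:
$$\tilde\Psi=(I-ZA)\Phi,\qquad Y=Z+\tilde\Psi X\tilde\Psi^\top .$$
A product with $Y$ takes a constant number of products with $Z$, $A$, $\Phi$, $\Phi^\top$ and $X$, so $W_Y=O(n)$. The construction costs $P_Y=O(nq^{2d-2}+nq^d)=O(nq^{2d-2})$.

It remains to bound the error. Proposition 5.2 gives $\|A^{1/2}\Psi G^{-1/2}\|\le1$ and $\|A^{1/2}\Phi G^{-1/2}\|\le CH$. Since $\|A\|=O(1)$ and $\tilde\Psi-\Psi=(B^{-1}-Z)A\Phi$, we have
$$\|A^{1/2}(Z-B^{-1})A^{1/2}\|\le C2^{-t},\qquad\|A^{1/2}(\tilde\Psi-\Psi)G^{-1/2}\|\le CH2^{-t}.$$
Compare $Y$ term by term with the identity in Proposition 5.2, and use Proposition 5.4. This gives
$$\|A^{1/2}(Y-A^{-1})A^{1/2}\|\le2^{-q-1}+O(H2^{-t})\le2^{-q}$$
for large $C_2$. This completes the proof of Theorem 4.1. ∎

### 5.6. Proof of Theorem 4.3

Divide $A$ by $\|A\|_\infty$, which is $O(\|A\|)$ because the range is bounded. Then $c\kappa^{-1}I\preceq A\preceq I$. Put $\ell=k^{1/d}$ and $\lambda=\lceil\log4\kappa\rceil$. The hypothesis on $k$ says that $\ell^{2d-2}\le n$. We distinguish three cases.

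If $\ell<2\lambda$, use the Chebyshev iteration with no preconditioner. It takes $O(k)=O(k\lambda/\ell)$ steps.

If $2\lambda\le\ell<2\lambda\sqrt\kappa$, apply Lemma 5.3 with $H=\ell/\lambda$, $t=\lambda$ and $B=A_0=A+H^{-2}I$. Then $Z$ is within a factor 2 of $B^{-1}$. The eigenvalues of $ZA$ lie in an interval whose endpoints have ratio $O(\kappa/H^2)$. So the Chebyshev iteration takes $O(\pi\sqrt\kappa/H)=O(k\lambda/\ell)$ steps.

If $\ell\ge2\lambda\sqrt\kappa$, apply Lemma 5.3 with $H=2\sqrt\kappa$, $t=\ell/H$ and $B=A_0=A$. Then $Z$ has error at most $2^{-t}$, and Proposition 2.1(a) takes $\lceil\pi/t\rceil=O(k/\ell)$ steps.

In every case a step costs $O(n)$, and the construction costs $O(n\ell^{d-1})$. Since $\ell^{d-1}=k/\ell=k^{1-1/d}$, the theorem follows. ∎

## 6. CONCLUSION

In every fixed dimension $d\geq3$, a uniformly elliptic grid system can be solved to $\pi\le\sqrt n$ digits with a number of operations per unknown that is a power of $\pi$ with exponent below one. Numbers of $O(\pi+\log n)$ bits suffice for this. With precomputation and exact arithmetic, the cost per right-hand side becomes strictly linear in the cases covered by Corollary 4.1(b) and Theorem 4.4, and in those covered by Theorem 4.5 when $\pi=O(\log n)$.

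We have not obtained strictly linear *total* work when $\pi$ grows. Apart from Corollary 4.1(a), our bounds may require numbers much longer than the answer, as (3.1) indicates. We do not know the best exponent of $\pi$ in Corollary 4.1(a). We also do not know whether an exponent below one is possible for three-dimensional grids with unbounded coefficients, or for sparse DD systems on arbitrary graphs.

## 7. APPENDIX: ROUNDING ERRORS

We prove Theorem 4.2. Put $\beta=\pi+\log n$, and let $\mathbf u$ be the unit roundoff. Call a quantity *moderate* if it is at most $2^{O(\beta)}$, with a constant that does not depend on $\mathbf u$. Recall that $q^{2d-1}\le\pi$. In exact arithmetic the algorithm returns an $(\epsilon/2)$-solution. We show that rounding changes the relative residual by at most a moderate multiple of $\mathbf u$. Then $\mathbf u=2^{-C\beta}$ suffices.

**Norms.** Before scaling we have $\|A\|\ge c\max(1,\max_i\gamma_i^2)$. So after the scaling of Proposition 5.1, the least eigenvalue is at least $c/\kappa$. Passing to a coarse gradient and scaling again lowers the least eigenvalue by a factor of at most $H^{O(1)}$. This happens once with $H=q$, and $O(\log n)$ times with $H$ constant.

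Hence all energy norms used by the algorithm, and their duals, agree with the Euclidean norm within a single moderate factor. In any of these norms, a vector operation or a product with an explicitly stored matrix has error at most $\nu=2^{O(\beta)}\mathbf u$ times the size of its inputs. The same holds for the direct solve of constant order at the bottom of Lemma 5.2.

**The coarse space.** Lemma 5.1 works with the integer matrices $36H^2E-I$ and $4dI-E$. Use fraction-free band elimination and back substitution, which take the same order of work. All intermediate values are minors of order $O(H^d)$ or short sums of their products, so they have $O(H^d\log H)$ bits. The subsequent multiplications add $O(H^2\log H)$ bits. Both bounds are $O(\beta)$, so this part of the algorithm is exact.

The coarse coefficients $\gamma_Q$, and the scale factors that differ from 1, matter in Lemma 5.2 only up to constant factors. We may take their rounded values as their definitions.

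**Marching.** In Section 5.5, Lemma 3.1 is applied to matrices $M$ with
$$w=O(q^{2d-2}),\qquad g\le2w^2,\qquad \|M\|,\ \|M^{-1}\|,\ 1/\eta\le2^{O(q)}.$$
By (3.1),
$$\|L^{-1}\|\le2^{O(wq)}=2^{O(q^{2d-1})}=2^{O(\pi)}.$$
Thus $L$, $T$ and their inverses all have moderate norms. Triangular substitution is backward stable. So is Gaussian elimination with partial pivoting on $T$, up to a growth factor of at most $2^{2w}$, which is moderate [24, Chapters 8 and 9].

Forming $T$, inverting it, and evaluating the formulas of Lemma 3.1 are a constant number of such stages. So a computed product $Zv$ has error at most $\nu\|v\|$, after enlarging the constant in $\nu$.

In Proposition 5.3, rounding therefore adds a moderate multiple of $\mathbf u$ to each computed entry of $\hat G$. For small $\mathbf u$ this is below the error already allowed there. The stored matrices $G_s$ thus satisfy that proposition exactly.

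**Iterations.** Consider a routine that applies an approximate inverse $X$ of an SPD matrix $M$. Say that it has *defect* $\xi$ if on every input $f$ it returns $Xf+e$ with $\|e\|_M\le\xi\|f\|_{M^{-1}}$.

Each step of an iteration in Section 2 combines one or two earlier iterates, using operators of norm $O(1)$ in the energy norm. It multiplies the errors already present by $O(1)$. If the routine it calls has defect $\xi$, it adds a new relative error $O(\xi+\nu)$. So $k$ steps have defect at most $2^{O(k)}(\xi+\nu)$, as long as this quantity is less than one. Changing from the norm of one level to that of the next costs a further factor $H^{O(1)}$.

From the inside out, the routines are nested as follows:

- the $O(\log n)$ levels of Lemma 5.2, each with $O(1)$ steps and constant $H$;
- the $O(q\log q)$ Chebyshev steps that define $X_0$;
- the $O(\log q)$ applications of Proposition 2.2;
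- the constant number of products that make up $Y$;
- the $\lceil\pi/q\rceil$ outer steps.

Multiplying the corresponding factors gives a final defect of at most
$$2^{O(\log n+q\log q+\pi/q)}\,\nu=2^{O(\beta)}\,\mathbf u .$$
Undoing the scaling and passing to the residual cost one more moderate factor. This proves Theorem 4.2. ∎
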